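# Exponential Lower Bounds for Exact Tree Probabilities in the Continuous Time BES-Model of Neurite Branching

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we examine how far the exact evaluation of tree probabilities in the continuous time BES-model can be simplified. Given that a tree has $n$ terminal segments, the probability $O(\gamma)$ that it equals $\gamma$ is a rational function of $q=2^{-S}$, where $S$ sets the dependence of branching on centrifugal order. Product formulas are known for $S=0$ and $S=1$. We prove that at every other real $S$ there are trees for which any arithmetic expression for $O(\gamma)$, built from $q$ and integers, has length exponential in $n$. For algebraic $q$ the reason is that the denominator contains exponentially many primes.

We also find the exact exponent for three measures of cost. Up to polynomial factors, $2^{n/2}$ is the largest number of poles of $O(\gamma)$, the largest number of digits of its denominator at $S=-1$, and the optimal worst case operation count for recursions in the variable $q$ whose divisors have polynomial degree. These bounds are unconditional and concern exact values only. For fixed rational $q$, we compute $k$ significant digits in time polynomial in $n$ and $k$.

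## 1 Introduction

A tree that has finished growing shows which branching events took place, but not their order. This holds for dendrites, phylogenies and growing networks alike. The probability of an observed tree is therefore a sum over its possible histories. For several models this sum collapses to a product. Examples are the Yule model (Harding 1971), the alpha model (Ford 2005; Coronado et al. 2018) and the beta-splitting model of Sainudiin and Véber (2015).

In neuroanatomy the chance that a terminal segment branches is often taken to depend on its centrifugal order $\nu$ through a factor $2^{-S\nu}$ (van Pelt and Verwer 1986). This rule is part of the BES-model (van Pelt et al. 1997). It also appears in probability theory (Aldous and Shields 1988; Barlow et al. 1997), and in phylogenetics as a model of inherited fertility (Kersting and Fischer 2021).

Our starting point is the work of van Elburg (2010). He showed that in continuous time the probability of a tree $\gamma$ splits into a factor depending on its size and on time, and a summed centrifugal order factor $O(\gamma)$ depending on $S$. He evaluated the latter by a recursion through all topologies, whose number grows roughly as $2.48^n$. His calculations reached $n=23$ and were limited by memory. Even for a single tree the recursion can pass through exponentially many smaller trees. Yet at $S=0$ and $S=1$ its outcome is a short product, and terms cancel at other values too. One may therefore hope for further solvable values of $S$, or for a compact formula valid for all $S$.

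We show that no such formulas exist, if a formula means an arithmetic expression of polynomial length in $2^{-S}$ and integers. We also improve the recursion for a single tree to $2^{n/2}$ operations, up to a polynomial factor. This exponent is optimal among recursions that treat $2^{-S}$ as a variable and divide only by quantities of polynomial degree.

Related sums have been treated numerically. Cantwell et al. (2019) count histories exactly when they are equally likely, and sample them otherwise. Ma et al. (2020) evaluate similar sums over rankings by numerical integration. We know of no earlier lower bound for exact probabilities under order dependent branching. The difficulty is to rule out cancellation between exponentially many histories, in particular when $2^{-S}$ satisfies an algebraic equation.

## 2 Model and Analysis

### 2.1 The summed centrifugal order factor

Trees are rooted and binary, with left and right daughters distinguished. The root segment has order $0$, and $\nu_s$ is the order of segment $s$. We write $V_\gamma$ for the set of segments of $\gamma$ that have branched. Thus $|V_\gamma|=n-1$ if $\gamma$ has $n$ terminal segments.

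Put $q=2^{-S}$ and $\theta=2q-1$. When a tree $\beta$ branches, the terminal segment $s$ is chosen with probability $q^{\nu_s}/C_\beta$, where $C_\beta$ is the sum of $q^{\nu_s}$ over all terminal segments. A branching event replaces a term $q^\nu$ by $2q^{\nu+1}$, so

$$C_\beta=1+\theta w_\beta,\qquad w_\beta=\sum_{s\in V_\beta}q^{\nu_s}.\tag{1}$$

A *history* of $\gamma$ is a sequence $\beta_1,\dots,\beta_n=\gamma$ that starts from the unbranched root and proceeds by single branching events. The trees occurring in histories of $\gamma$, including $\gamma$ itself, are its *precursors*. They correspond to the subsets of $V_\gamma$ that are closed under taking parents. The probability that growth passes through $\gamma$ is

$$O(\gamma)=q^{\ell(\gamma)}\sum_{\text{histories}}\ \prod_{i=1}^{n-1}\frac1{C_{\beta_i}},\qquad \ell(\gamma)=\sum_{s\in V_\gamma}\nu_s.\tag{2}$$

In the continuous time BES-model the total branching rate depends only on $n$. Hence $p(\gamma,t)=p(n,t)\,O(\gamma)$, where $p(n,t)$ is the probability of having $n$ terminal segments at time $t$ (van Elburg 2010). Passing to the unlabeled topology multiplies $O(\gamma)$ by a power of two below $2^n$, which does not affect our exponential bounds.

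At $S=0$ we have $C_{\beta_i}=i$, and at $S=1$ we have $C_{\beta_i}=1$. With $h(\gamma)$ the number of histories, this gives the classical formulas

$$O(\gamma)\big|_{S=0}=\frac{h(\gamma)}{(n-1)!},\qquad O(\gamma)\big|_{S=1}=\frac{h(\gamma)}{2^{\ell(\gamma)}}.\tag{3}$$

Here $h(\gamma)=(n-1)!/\prod_{s\in V_\gamma}(n_s-1)$, where $n_s$ counts the terminal segments descending from $s$. Both fractions have $\mathcal O(n^2)$ digits. We use $\mathcal O$ for orders of magnitude, with constants that may depend on $q$ when $q$ is fixed.

We use the following measures of size.

- An *expression* is built from $q$ and integers by $+,-,\times,/$ and is written out in full. Its length counts all symbols and digits.
- A *program* is a fixed sequence of these operations in which intermediate results may be reused.
- The *degree* of a rational function is the larger of the degrees of its numerator and denominator in lowest terms.
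- The *denominator* of an algebraic number $x$ is the least positive integer whose product with $x$ is an algebraic integer.

We first give an upper bound on the cost of exact evaluation. We then derive a criterion that excludes cancellation in (2). We apply it with $q$ as a variable, and after that with $q$ fixed.

### 2.2 Exact evaluation through order profiles

**Theorem 1.** *For every tree with $n$ terminal segments, $O(\gamma)$ has degree $\mathcal O(n^22^{n/2})$. It is computed by a program of $\mathcal O(n^22^{n/2})$ operations in which every divisor is a polynomial of degree less than $n$. At a fixed algebraic $q>0$ its denominator has $\mathcal O(n^22^{n/2})$ digits.*

*Proof.* The *profile* of a tree is the sequence $(k_0,\dots,k_j)$ of positive integers counting its branched segments of each order. The unbranched root has the empty profile. By (1), the profile determines $C_\beta$. We first show that the precursors of $\gamma$ have at most

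$$n\,2^{(n-1)/2}\tag{4}$$

different profiles.

Let $(m_0,m_1,\dots)$ be the profile of $\gamma$. The profile of a precursor satisfies $1\le k_d\le m_d$ and $k_{d+1}\le2k_d$. Fix its length, for which there are at most $n$ choices. Cut the range of orders just before every $d$ with $m_d\ne3$. Since $m_0=1$, the values of $m_d$ on each piece have the form $(a,3,\dots,3)$ with $a\ne3$. We claim that a piece with $i$ threes admits at most $2^{(a+3i)/2}$ sequences.

- For $i=0$ there are $a$ sequences, and $a\le2^{a/2}$ because $a\ne3$.
- For $i=1$ we must have $a\ge2$. The pair $(1,3)$ is forbidden, leaving $3a-1$ sequences. This is at most $2^{(a+3)/2}$ for $a=2$ and for $a\ge4$.
- For $i\ge1$ at least a third of the sequences end in $1$, since the last entry can always be lowered to $1$. These have only two extensions. A further three therefore multiplies the count by at most $8/3<2^{3/2}$.

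Multiplying over the pieces and using $\sum m_d=n-1$ proves (4).

Let $\Pi(q)$ be the product of the $C_\beta$, with one factor for each profile. The trees in a history have different profiles, so (2) shows that $\Pi\cdot O(\gamma)$ is an integer polynomial. Its degree is at most $\deg\Pi\le n^22^{n/2}$, because $O(\gamma)\le1$ for $q>0$. This proves the degree bound.

If $q$ is algebraic, choose a positive integer $b$ such that $bq$ is an algebraic integer. The denominator of $O(\gamma)$ divides the norm of the nonzero algebraic integer $b^{\deg\Pi}\Pi(q)$. All conjugates of each $C_\beta$ have modulus at most $e^{\mathcal O(n)}$, so this norm has $\mathcal O(n^22^{n/2})$ digits.

For the program we use the clocks of Aldous and Shields (1988). Let every terminal segment of order $\nu$ branch independently at rate $q^\nu$. This leaves the law of the sequence of trees unchanged. Let $f_\gamma(t)$ be the probability that the tree at time $t$ is $\gamma$. The expected time spent in $\gamma$ is $O(\gamma)/C_\gamma$, so

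$$O(\gamma)=C_\gamma\int_0^\infty f_\gamma(t)\,dt.\tag{5}$$

For the unbranched root $f(t)=e^{-t}$. For a tree with subtrees $\gamma_l$ and $\gamma_r$, conditioning on the first event gives

$$f_\gamma=\Phi(f_{\gamma_l},f_{\gamma_r}),\qquad \Phi(f_1,f_2)(t)=\int_0^te^{-(t-u)}f_1(qu)f_2(qu)\,du.\tag{6}$$

If $\beta$ has subtrees $\alpha$ and $\alpha'$, then $C_\beta=q(C_\alpha+C_{\alpha'})$. For $q\neq1/2$ we have $1-C_\beta=-\theta w_\beta\ne0$, and

$$\Phi\big(e^{-C_\alpha t},e^{-C_{\alpha'}t}\big)=\frac{e^{-C_\beta t}-e^{-t}}{1-C_\beta}.\tag{7}$$

Thus $f_\gamma$ is a sum of exponentials with one coefficient for each profile. We compute the coefficients from the terminal segments towards the root, and finish with (5).

By (4), a subtree with $j$ terminal segments requires at most $j^22^{j/2}$ applications of (7). There are at most $n/j$ such subtrees. The total cost is therefore $\mathcal O(n\sum_{j\le n}j2^{j/2})=\mathcal O(n^22^{n/2})$. The only divisors are the polynomials $1-C_\beta$ and $C_\beta$. ∎

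### 2.3 Excluding cancellation between histories

Harmonic numbers are classically shown not to be integers by finding a prime that divides just one of the denominators. We use the same idea. Here, however, one factor $C_\beta$ is shared by many histories, and we must show that their contributions do not cancel.

Let $v$ be a discrete valuation on a field containing $q$, with $v(q)=0$. It will be either the order of vanishing of a rational function at a nonzero point, or the exponent of a prime ideal in a number field.

**Lemma 2.** *Let $\beta\ne\gamma$ be a precursor of $\gamma$ such that all segments of $V_\gamma\setminus V_\beta$ are terminal in $\beta$. Suppose that $v(C_\beta)>0$, and that $v(C_\alpha)=0$ for every other precursor $\alpha$. Then $v(O(\gamma))<0$.*

*Proof.* We use the known weighted form of the hook length formula for forests (see Knuth 1973 for unit weights). Let a forest $U$ with $N\ge1$ vertices carry weights $y_s$ in a field. Write $y(W)$ for the total weight of a set $W$, and $U_s$ for $s$ together with its descendants. Suppose that $y(W)\ne0$ for every nonempty $W$ closed under taking descendants. Then

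$$\sum_{(s_1,\dots,s_N)}\ \prod_{i=1}^N\frac1{y_{s_i}+\dots+y_{s_N}}=\prod_{s\in U}\frac1{y(U_s)}\ne0,\tag{8}$$

where the sum runs over orderings in which parents precede their daughters. Indeed, by induction the orderings that begin with a root $s$ contribute $y(U_s)/y(U)$ times the right hand side, and these factors sum to one.

Histories avoiding $\beta$ contribute terms of valuation zero to (2). Histories through $\beta$ together contribute $q^{\ell(\gamma)}XY/C_\beta$. Here $X$ sums the products of $1/C_\alpha$ over the part of a history strictly before $\beta$, and $Y$ does the same for the part strictly between $\beta$ and $\gamma$. It suffices to show that $X$ and $Y$ are nonzero in the residue field of $v$.

In that field $C_\beta=0$. For $\alpha$ preceding $\beta$, equation (1) gives

$$C_\alpha=\sum_{s\in V_\beta\setminus V_\alpha}(-\theta q^{\nu_s}).$$

The sets $V_\beta\setminus V_\alpha$ are exactly the nonempty subsets of $V_\beta$ closed under taking descendants, and each $C_\alpha$ is nonzero. Hence $X$ is the sum (8) with $U=V_\beta$ and $y_s=-\theta q^{\nu_s}$, so $X\ne0$.

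For $\alpha$ following $\beta$ we have $C_\alpha=\sum_{s\in V_\alpha\setminus V_\beta}\theta q^{\nu_s}\neq0$. The segments of $V_\gamma\setminus V_\beta$ can branch in any order. Reading these orders backwards identifies $Y/C_\gamma$ with (8) for a forest without edges. Hence $Y\ne0$. ∎

We apply the lemma to *combs*. A comb has a trunk of branched segments $\tau_0,\dots,\tau_L$, each the parent of the next. Let $\eta_d$ be the sister of $\tau_d$, so that both have order $d$. For a set $\mathcal D\subseteq\{1,\dots,L-1\}$, the comb $K(L,\mathcal D)$ is given by

$$V=\{\tau_0,\dots,\tau_L\}\cup\{\eta_d:d\in\mathcal D\}.$$

It has $L+2+|\mathcal D|$ terminal segments. A precursor is specified by a trunk $\tau_0,\dots,\tau_j$, with $-1\le j\le L$, and a subset of $\mathcal D\cap[1,j+1]$. The precursors with a complete trunk satisfy the condition on terminal segments in Lemma 2.

### 2.4 Lower bounds with $S$ as a variable

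For $n\ge5$ put

$$r=\lfloor(n-3)/2\rfloor,\qquad L=n-r-2,\qquad \gamma_n=K(L,\{1,\dots,r\}).\tag{9}$$

Then $L$ is $r+1$ or $r+2$, and $\gamma_n$ has $n$ terminal segments.

**Theorem 3.** *The rational function $O(\gamma_n)$ has at least $2^r-1$ distinct complex poles. Every expression for it contains $q$ at least $2^r-1$ times. Every program for it whose divisors have degree at most $\delta$ performs at least $(2^r-1)/\delta$ divisions.*

*Proof.* Let $\beta=K(L,A)$ for a proper subset $A$ of $\{1,\dots,r\}$. The polynomial $w_\beta$ is monic of degree $L$. Therefore $C_\beta=1+(2q-1)w_\beta$ has leading coefficient $2$ and an odd second coefficient. The sum of its roots is not an integer, so some root $\xi$ is not an algebraic integer. In particular $\xi\ne0$. Also $\xi\ne1/2$, because $C_\beta(1/2)=1$.

For any other precursor $\alpha$, the integer polynomial $w_\alpha-w_\beta$ has leading coefficient $\pm1$. If $\alpha$ has an incomplete trunk, the leading term is $-q^L$. Otherwise the polynomial is nonzero with coefficients in $\{0,\pm1\}$. Its roots are thus algebraic integers, and

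$$C_\alpha(\xi)=(2\xi-1)\big(w_\alpha(\xi)-w_\beta(\xi)\big)\ne0.$$

By Lemma 2, $\xi$ is a pole of $O(\gamma_n)$. The last display also shows that different sets $A$ give different poles.

Degree is subadditive under all four operations, and it bounds the number of poles. This proves the claim about expressions. In a program, all intermediate results are regular at any finite point where no divisor vanishes. Each of our poles is therefore a zero of a divisor, and each divisor has at most $\delta$ zeros. ∎

Both van Elburg's recursion and the program of Theorem 1 have $\delta<n$. Among programs with polynomially bounded $\delta$, the optimal worst case cost is therefore $2^{n/2}$ up to polynomial factors.

### 2.5 Lower bounds at a fixed value of $S$

A complicated rational function can take simple values at special points, as (3) shows. Here we prove that there are no further special points. The next theorem covers, among others, every rational $S$ apart from $0$ and $1$.

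**Theorem 4.** *Let $q>0$ be algebraic, with $q\ne1$ and $q\ne1/2$. There is a $c=c(q)>0$ such that, for all sufficiently large $n$, some comb $\gamma$ with $n$ terminal segments has at least $2^{cn}$ distinct primes in the denominator of $O(\gamma)$.*

We place the side branches of the comb at random. We show that a factor $C_\beta$ is usually too large to be accounted for by a given small set of primes. We then show that its remaining primes are unlikely to divide any other $C_\alpha$. The counting of primes through congruent pairs follows the idea of the larger sieve (Gallagher 1971).

*Heights.* Let $\mathbb Q(q)$ have degree $g$, complex embeddings $\sigma$, and prime ideals $\mathfrak p$ with norms $N\mathfrak p$. We say that $\mathfrak p$ divides $x$ if $v_{\mathfrak p}(x)>0$. For $x\ne0$ put

$$H(x)=\sum_{\mathfrak p}\max\{v_{\mathfrak p}(x),0\}\ln N\mathfrak p+\sum_\sigma\max\{-\ln|\sigma x|,0\},\tag{10}$$

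and put $H(0)=0$. This is $g$ times the logarithmic Weil height. We use these standard facts (Bombieri and Gubler 2006, Chapter 1).

- **(H1)** If an integer polynomial $P$ has degree at most $d$, and the absolute values of its coefficients sum to $M\ge1$, then $H(P(q))\le dH(q)+g\ln M$.
- **(H2)** A nonzero $x$ has at most $H(x)/\ln2$ prime divisors. Each of the absolute values $|\sigma x|$ and $N\mathfrak p^{-v_{\mathfrak p}(x)}$ lies between $e^{-H(x)}$ and $e^{H(x)}$.
- **(H3)** Since $q$ is nonzero and not a root of unity, one of these absolute values, written $|\cdot|_*$, has $\kappa=|q|_*>1$. This is Kronecker's theorem.
- **(H4)** A sum, difference, product or quotient of $x$ and $y$ has height at most $H(x)+H(y)+g\ln2$. The denominator of $x$ is at most $e^{H(x)}$.

By (H1) there is a constant $c_1=c_1(q)$ such that

$$H(\theta P(q))\le c_1d,\qquad H(1+\theta P(q))\le c_1d\tag{11}$$

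whenever $d\ge1$ and $P$ has degree at most $d$ and coefficients in $\{0,\pm1,\pm2\}$.

*Proof of Theorem 4.* Choose an integer $\Delta\ge1$ with $q^\Delta\ge2$ or $q^\Delta\le1/2$. Choose an integer $\Lambda\ge2$ with

$$\Lambda\ln\kappa>(g+4)c_1.\tag{12}$$

Put $R=2^{24}$. In this proof $r$ is the largest multiple of $4$ with $\Lambda\Delta Rr+r+2\le n$. Put $G=\Delta Rr$ and $L=n-r-2$. Then $L\ge\Lambda G$, and $r$, $G$ and $L$ are all of order $n$. We assume throughout that $n$ is large.

Choose $d_1,\dots,d_r$ independently, with $d_i$ uniform on $\{\Delta j:R(i-1)<j\le Ri\}$. Let $\gamma=K(L,\{d_1,\dots,d_r\})$. For $A\subseteq\{1,\dots,r\}$ and $-1\le j\le L$ define

$$Z_A=\sum_{i\in A}q^{d_i},\qquad C_{j,A}=1+\theta\Big(\sum_{d=0}^jq^d+Z_A\Big),\qquad C_A=C_{L,A}.$$

The pair $(j,A)$ describes a precursor exactly when $d_i\le j+1$ for all $i\in A$. In that case $C_{j,A}>0$ is its normalization factor.

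By the choice of $\Delta$, different finite sets of powers of $q^\Delta$ have different sums. Hence $Z_A$ is uniform on $R^{|A|}$ values, and $Z_A\ne Z_D$ for $A\ne D$. Moreover, for $-1\le j<L$,

$$|q^{j+1}+\dots+q^L|_*\ge\frac{\kappa-1}{|q-1|_*}\,\kappa^L,\qquad |Z_A|_*\le r\kappa^G.$$

Since $L\ge2G$ and $\theta\ne0$, it follows that for every outcome

$$C_A\ne C_{j,D}\ \text{ if }(j,D)\ne(L,A),\qquad H(C_A)\ge L\ln\kappa-\mathcal O(1).\tag{13}$$

For the height bound we have used the case $j=-1$ and (H2).

**Step 1: few primes are exceptional.** A *block* is a set $T\subseteq\{1,\dots,r\}$ of size $r/4$. For a block, $Z_T$ is uniform on $64^r$ values. We call $\mathfrak p$ *exceptional* if $v_{\mathfrak p}(q)\ne0$ or $v_{\mathfrak p}(\theta)\ne0$. We also call it exceptional if, for some block $T$, the sum $Z_T$ lies in one residue class modulo $\mathfrak p$ with probability greater than $4^{-r}$.

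There are $\mathcal O(1)$ primes of the first kind. Fix a block $T$ and an independent copy $Z_T'$ of $Z_T$. If $\mathfrak p$ is exceptional because of $T$, then

$$\Pr\big(Z_T\ne Z_T'\text{ and }\mathfrak p\text{ divides }Z_T-Z_T'\big)\ge16^{-r}-64^{-r}.$$

By (H1) and (H2), each nonzero difference has $\mathcal O(r)$ prime divisors. Summing over $\mathfrak p$ shows that $T$ accounts for $\mathcal O(r16^r)$ primes. There are at most $2^r$ blocks, so the set $\mathcal E$ of exceptional primes satisfies

$$|\mathcal E|=\mathcal O(r\,32^r).\tag{14}$$

This set does not depend on the outcome of the $d_i$.

**Step 2: $C_A$ usually has a prime divisor outside $\mathcal E$.** Fix $A$ with $r/2\le|A|<r$. Choose disjoint blocks $T_1,T_2\subseteq A$, and condition on the $d_i$ outside them. Then $C_A=X_1-X_2$, where $X_1=\theta Z_{T_1}+\text{constant}$ and $X_2=-\theta Z_{T_2}$ are independent. Let $X_1',X_2'$ be independent copies.

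For every $\mathfrak p$ and $k\ge1$, the condition $v_{\mathfrak p}(x-y)\ge k$ defines an equivalence relation. Applying $ab\le(a^2+b^2)/2$ to the probabilities of its classes gives

$$\Pr\big(v_{\mathfrak p}(C_A)\ge k\big)\le\frac12\sum_{i=1}^2\Pr\big(v_{\mathfrak p}(X_i-X_i')\ge k\big).\tag{15}$$

Let $W$ be the contribution of the exceptional primes to $H(C_A)$ in (10). By (11), $v_{\mathfrak p}(C_A)\le c_1L/\ln N\mathfrak p$. Multiply (15) by $\ln N\mathfrak p$, and sum over $\mathfrak p\in\mathcal E$ and $1\le k\le c_1L/\ln N\mathfrak p$. The left side becomes $\mathbb EW$.

On the right side, an outcome with $X_i\ne X_i'$ contributes at most $H(X_i-X_i')\le c_1G$. The event $X_i=X_i'$ has probability $64^{-r}$, and on it the contribution is at most $|\mathcal E|c_1L$. By (14),

$$\mathbb EW\le c_1G+64^{-r}|\mathcal E|c_1L\le c_1G+1.$$

The same bound holds without the conditioning. Hence $W\le4c_1G+4$ with probability at least $3/4$.

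We next bound the contribution of the embeddings. By (11) and (H2), the images under $\sigma$ of two different possible values of $C_A$ are at least $e^{-c_1G}$ apart. At most one value can therefore have $|\sigma C_A|<e^{-c_1G}/2$. With probability at least $1-g\,64^{-r}$, the second sum in (10) is at most $g(c_1G+\ln2)$.

Thus, with probability at least $3/4-o(1)$, the exceptional primes and the embeddings together contribute at most $(g+4)c_1G+\mathcal O(1)$. By (12) and (13) this is less than $H(C_A)$. Some prime outside $\mathcal E$ must then divide $C_A$.

**Step 3: such primes are rarely shared.** Keep $A$ fixed and take $(j,D)\ne(L,A)$. We bound the probability that $(j,D)$ is a precursor and some $\mathfrak p\notin\mathcal E$ divides both $C_A$ and $C_{j,D}$.

Since $|A|\ge r/2$, one of $A\setminus D$ and $A\cap D$ contains a block $T$. Condition on all $d_i$ with $i\notin T$.

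- If $T\subseteq A\setminus D$, this fixes $x=C_{j,D}$ and decides whether $(j,D)$ is a precursor. We may assume that it is, so $x\ne0$.
- If $T\subseteq A\cap D$, this fixes $x=C_A-C_{j,D}$, which is nonzero by (13).

In both cases a common prime divisor must be one of the $\mathcal O(r)$ prime divisors of the fixed number $x$. For a given $\mathfrak p\notin\mathcal E$, divisibility of $C_A$ confines $Z_T$ to one residue class. This has probability at most $4^{-r}$.

There are at most $(L+2)2^r$ pairs $(j,D)$. The probability that $C_A$ shares a prime outside $\mathcal E$ with any other precursor is therefore $\mathcal O(r^22^{-r})$.

**Conclusion.** By Steps 2 and 3, with probability at least $1/2$ some $\mathfrak p\notin\mathcal E$ divides $C_A$ and no other normalization factor of a precursor. Lemma 2 then gives $v_{\mathfrak p}(O(\gamma))<0$.

There are at least $2^{r-1}$ sets $A$ with $r/2\le|A|<r$. For some choice of the $d_i$, at least $2^{r-2}$ of them have such a prime, and these primes are distinct. At most $g$ prime ideals lie over any rational prime. The denominator of $O(\gamma)$ therefore has at least $2^{r-2}/g$ prime factors, and $r$ is of order $n$. ∎

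We can now list the solvable values of $S$.

**Corollary 5.** *Fix a real $S$. If $S\in\{0,1\}$, every $O(\gamma)$ has an expression of length $\mathcal O(n^2)$. Otherwise there is a $c>0$ such that, for all large $n$, some tree with $n$ terminal segments has a probability $O(\gamma)$ with no expression of length less than $2^{cn}$.*

*Proof.* The first statement is (3). If $q$ is transcendental, an expression that is correct at $q$ is correct as a rational function, and Theorem 3 applies. If $q$ is algebraic, (H4) shows that an expression of length $s$ has a value whose denominator has $\mathcal O(s)$ digits. Theorem 4 then applies. ∎

## 3 Explicit Results

### 3.1 Five terminal segments

The comb $\gamma_5$ has three histories, and (2) gives

$$O(\gamma_5)=\frac{q^4}{2q\,(q+2q^2)}\left(\frac1{q+q^2+2q^3}+\frac2{4q^2}\right)=\frac{1+q}{4(1+q+2q^2)}.$$

The factor $1+2q$ belongs to two precursors and cancels. The factor $1+q+2q^2$ belongs to only one and survives, as Lemma 2 requires. At $S=-1$ the value is $3/44$.

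### 3.2 The case of $S=-1$

At this value the trees and the primes can both be given explicitly, and the exponent matches that of Theorem 1.

**Theorem 6.** *Let $S=-1$, and take $r$, $L$ and $\gamma_n$ from (9). The denominator of $O(\gamma_n)$ is divisible by every prime $p\equiv2\pmod3$ with*

$$3\cdot2^L-1\le p<3\cdot2^L+3\cdot2^r-4.$$

*For all large $n$ it has more than $2^{n/2-1}$ binary digits.*

*Proof.* Here $q=2$ and $\theta=3$. For $\beta=K(L,A)$ we find

$$C_\beta=2\,(3\cdot2^L-1+3x),\qquad x=\sum_{d\in A}2^{d-1}.$$

As $A$ runs through the proper subsets of $\{1,\dots,r\}$, the number $x$ takes each value $0,\dots,2^r-2$ once. Each prime in the statement is therefore $C_\beta/2$ for exactly one such $\beta$.

Every precursor $\alpha$ has $C_\alpha=1$ or $C_\alpha$ even, and $C_\alpha\le C_{\gamma_n}<4p$. So $p$ divides $C_\alpha$ only if $C_\alpha=2p$, that is, only if $w_\alpha=w_\beta$. An incomplete trunk gives

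$$w_\alpha\le(2^L-1)+(2^{r+1}-2)<2^{L+1}-1\le w_\beta.$$

Hence $\alpha$ has a complete trunk, so $\alpha=\beta$ and Lemma 2 applies.

The prime number theorem for progressions states that the sum of $\ln p$ over primes $p\le y$ with $p\equiv2\pmod3$ is asymptotic to $y/2$. The product of our primes thus has $(3/(2\ln2)+o(1))\,2^r$ binary digits. For large $n$ this exceeds $2^{r+1}\ge2^{n/2-1}$. ∎

For $n=5$ this gives the prime $11$ found above. For $n=7$ it gives $23$ and $29$, and for $n=9$ it gives $47$, $53$ and $59$.

## 4 Discussion

At $S=0$ and $S=1$ the normalization factor depends only on the size of a tree, so all histories of a tree are equally likely. Corollary 5 shows that no less obvious mechanism produces short expressions for all trees at another value. The exponential cost of exact evaluation is a property of the probabilities themselves.

This does not obstruct the estimation of $S$ from data. In the appendix we show that any prescribed number of digits of $O(\gamma)$ can be computed in polynomial time. At $S=-1$, for example, the first $n^2$ digits of $O(\gamma_n)$ take polynomial time, while the exact fraction is exponentially long.

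Our lower bounds concern worst case trees, and we have not shown that they hold for trees typical of the model. The constant in Theorem 4 is very small, and among algebraic $q\notin\{1,1/2\}$ we have found the best exponent only at $q=2$.

We also have no superpolynomial bound for programs with unrestricted divisors, since reuse of intermediate results can produce very long numbers in few steps. An argument of Lipton (1994) shows what short programs would imply. Suppose that $s$ operations, starting from $1$, compute $O(\gamma_n)$ at $S=-1$. Carrying numerators and denominators separately computes a nonzero multiple $W$ of its denominator in at most $4s$ operations without division. Since $|W|\le2^{2^{4s}}$, almost no prime $p'$ with $5s$ binary digits divides $W$. For all other such $p'$, and every prime $p$ of Theorem 6, we have $\gcd(W,pp')=p$. This can be computed by running the program modulo $pp'$. Programs of polynomial length would therefore give polynomial size circuits that factor these products.

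## Appendix: Evaluation to a prescribed number of digits

**Proposition 7.** *For rational $q>0$, a deterministic algorithm computes $O(\gamma)$ with relative error at most $2^{-k}$, in time polynomial in $n$, $k$ and the number of digits of $q$.*

*Proof.* The case $q=1/2$ is covered by (3). Otherwise we run (6) and (7), shortening the sum of exponentials after each step. The shortening uses Carathéodory's reduction of a measure with prescribed moments, as in the recombination method of Litterer and Lyons (2012).

Put $Q=2\max(q,1/q)$ and $M=\max(1,2/|\theta|,1/q)$. All exponents will be normalization factors of trees with at most $n$ terminal segments, so they lie in $[Q^{-n},Q^n]$. Each step of a history has probability at least $Q^{-2n}$, so $O(\gamma)\ge Q^{-2n^2}$.

For $f=\sum_ja_je^{-\lambda_jt}$ write $[f]=\sum_j|a_j|$, which bounds $|f|$ on $t\ge0$. Let $\|f\|$ be the $L^1$ norm on $t\ge0$. In (7) we have $|1-C_\beta|\ge|\theta|$, and hence

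$$[\Phi(f_1,f_2)]\le M[f_1][f_2],\qquad\|\Phi(f_1,f_2)\|\le M\|f_1f_2\|.\tag{16}$$

Fix an integer $J\ge1$. To shorten $f$, group its exponents into intervals $[x,2x)$ with $x$ a power of two. In each group consider the nonempty polytope

$$y_j\ge0,\qquad\sum_jy_j=\sum_j|a_j|,\qquad\sum_j\operatorname{sgn}(a_j)\,y_j\lambda_j^i=\sum_ja_j\lambda_j^i\quad(0\le i<J).$$

A vertex has at most $J+1$ nonzero coordinates, and a vertex of a rational polytope can be found in polynomial time (Schrijver 1986). Replace $a_j$ by $\operatorname{sgn}(a_j)y_j$, rounded towards zero to a multiple of $2^{-J}$. This does not increase $[f]$, and it leaves at most $N=\mathcal O(Jn\log Q)$ terms.

On $[x,2x)$, expand $e^{-\lambda t}$ in $\lambda$ about $3x/2$ up to degree $J-1$. The remainder is at most $(xt/2)^Je^{-xt}/J!$, whose integral over $t$ is $2^{-J}/x\le2Q^n2^{-J}$. Before rounding, the polynomial part is preserved exactly. Shortening therefore changes $f$ in $L^1$ by at most

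$$\varepsilon\max(1,[f]),\qquad\varepsilon=(N+4)Q^n2^{-J}.$$

Let $\tilde f$ be the function computed for a subtree with $m$ branched segments, and let $f$ be the exact one. We claim that

$$[\tilde f]\le M^m,\qquad\|\tilde f-f\|\le m\varepsilon M^m.$$

Both hold for $m=0$. For $m=m_l+m_r+1$, the first follows from (16). For the second, write

$$\tilde f_l\tilde f_r-f_lf_r=(\tilde f_l-f_l)f_r+\tilde f_l(\tilde f_r-f_r).$$

Since $0\le f_r\le1$, the error before shortening is at most $(m-1)\varepsilon M^m$. Shortening adds at most $\varepsilon M^m$.

Using $\tilde f_\gamma$ in (5) thus gives a relative error of at most $n\varepsilon M^nQ^{n+2n^2}$. This is below $2^{-k}$ for some $J=\mathcal O(k+n^2\log Q+n\log M)$. Every stored sum then has polynomially many terms, and every coefficient and exponent has polynomially many digits. ∎

Each step of a history has logarithmic derivative at most $n$ in absolute value with respect to $\ln q$. Hence $|\partial\ln O(\gamma)/\partial\ln q|\le n^2$. An irrational $q$ can therefore be replaced by a rational approximation with $k+\mathcal O(\log n)$ significant binary digits.

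**Table 1.** Main notation.

| Symbol | Meaning |
|---|---|
| $q$, $\theta$ | $2^{-S}$ and $2q-1$ |
| $V_\gamma$ | branched segments of $\gamma$ |
| $w_\gamma$ | sum of $q^{\nu_s}$ over $V_\gamma$ |
| $C_\gamma$ | normalization factor, equal to $1+\theta w_\gamma$ |
| $O(\gamma)$ | probability of $\gamma$ given its number of terminal segments |
| $K(L,\mathcal D)$ | comb with trunk orders $0,\dots,L$ and side branchings at the orders in $\mathcal D$ |
| $H(x)$ | height of an algebraic number |
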